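# Diversification Without Intent Labels: The Price of Learning Tail Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that wants to protect its worst-served users rarely knows what they were looking for. Takehi, Diaz and Sakai measure robustness within a query by VRisk, the expected loss of the worst-served $\beta$-fraction of intents, and they assume that the intents are given. We remove this assumption. Each anonymous user reports exact relevance grades for $r$ of the $n$ candidate documents, and the number of intents is unrestricted.

We consider top-$k$ average relevance, loss against the per-intent oracle, a fixed $\beta\le 1/4$, and $n$ at least a large multiple of $k$. We show that the best worst-case ratio to the optimal VRisk, given unlimited sessions, has **three regimes**, up to any fixed error and outside two constant-factor windows of $r$. Below order $\sqrt k$ the ratio is $1/\beta$, so no learner improves on sorting by mean relevance. Between orders $\sqrt k$ and $\sqrt n$ it is $2$. Above order $\sqrt n$ it is $1$.

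The middle regime holds for all positive non-increasing position weights, including DCG and RBP, and is attained by a new rule, **VDuel**. For average relevance and fixed $k$, beating the factor $2$ with polynomially many sessions is possible exactly when $r=\Omega(n/\log n)$. The results concern information, not running time.

## 1 Introduction

A ranking can serve most users well and fail the rest completely. Takehi, Diaz and Sakai [1] show that intent-weighted metrics can overlook such failures. They propose to minimize VRisk, the Conditional Value at Risk (CVaR) of the gap between what an intent receives and the best it could receive. This requires the intents, their probabilities and their relevance labels. The authors name the estimation of intent probabilities as a key limitation, and learning the intents as future work.

What a search engine has instead is a stream of anonymous users, each of whom reacts to a few documents. Suppose a user searches for "mercury" and dislikes every result. Perhaps the ranking missed the page they wanted, or perhaps the corpus contains no such page. VRisk counts only the first case as a loss, and the difference lies in documents the user never saw. For the mean loss this is harmless, because the oracle term is the same for every ranking. For the tail it decides which users belong to the tail.

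We therefore ask how robust a ranking can be when it is learned from sessions of $r$ judgments each. Table 1 gives the answer.

**Table 1.** Best worst-case ratio to the optimal VRisk (average relevance, oracle target, $\beta\le1/4$, unlimited sessions and intents). Theorem 1 is the precise statement.

| Judgments per user | Ratio | At $\beta=0.1$ | Attained by |
|---|---|---|---|
| $r\ll\sqrt k$ | $1/\beta$ | 10 | Naive |
| $\sqrt k\ll r\ll\sqrt n$ | $2$ | 2 | VDuel |
| $r\gg\sqrt n$ | $1$ | 1 | Direct estimation of VRisk |

In the setting of Table 1, our contributions are the following.

- We prove that with fewer than order $\sqrt k$ judgments per user, no learner has a better worst-case guarantee than the non-diversified ranking, however it chooses documents.
- We give a learner that comes within a factor $2+\delta$ of the optimum from $O(\sqrt k)$ judgments per user. It never estimates an intent or an oracle value, and it works for general position weights.
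- We prove that the factor $2$ cannot be improved until $r$ reaches order $\sqrt n$, where near-optimality becomes possible.
- For fixed $k$, we show that beating $2$ beyond this depth takes $\exp(\Theta(n/r))$ sessions, up to a factor polynomial in $n$.

## 2 Related Work

### 2.1 Risk-Aware Ranking and Incomplete Feedback

Intent-aware diversification [2] and VRisk [1] take the intent model as input. Radlinski et al. [3] learn diverse rankings from clicks without intents, but they optimize an average that depends only on the displayed documents. We do not use the approximation guarantees stated in [1].

Our access model is a form of restricted focus of attention [4]. The closest work is by Halpern et al. [5], who ask each random voter about a few candidates and find committees with justified representation. Ge et al. [6] estimate moments of linear utilities from a few comparisons per voter and optimize risk-adjusted welfare. Neither studies the tail of the loss against each user's own optimum. For that objective, we know of no earlier guarantee in this model other than the standard factor $1/\beta$ of Proposition 1.

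### 2.2 Low-Order Marginals and Approximate Degree

Linial and Nisan [7] showed that intersections of order about $\sqrt n$ are necessary and sufficient to approximate the probability of a union of $n$ events. This is the source of our square roots. See also [8, 9], and [10, 11] for the trade-off between degree and coefficient size, from which we take the use of blocks. These results concern additive approximation of a fixed Boolean function. We need multiplicative guarantees for a decision problem on graded data, where the optimum can be arbitrarily small.

We borrow four more ideas. VDuel is a minimum-distance rule in the style of Yatracos [12]. Lemma 1 is a classical counterpart of quantum maximum finding [13] combined with the polynomial method [14]. We estimate sums by Cohen's exponential minima [15]. The lower bounds use moment matching, as in [16].

## 3 Problem Formulation

### 3.1 Preliminaries

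Fix a set $\mathcal D$ of $n>k$ documents. We identify an intent with its vector of relevance grades $v\in[0,1]^{\mathcal D}$. A *query* is a finitely supported distribution of intents. A ranking $R=(R_1,\dots,R_k)$ lists $k$ distinct documents. Given position weights $w_1\ge\dots\ge w_k>0$ that sum to one, its value and loss are

$$V(R\mid v)=\sum_{i=1}^k w_i\,v(R_i),\qquad \ell(R,v)=\max_{R'}V(R'\mid v)-V(R\mid v)\in[0,1].$$

*Average relevance*, the default metric of [1], has $w_i=1/k$. Up to scaling, other choices give DCG and RBP at cutoff $k$.

For a random variable $X\in[0,1]$, following [17], let

$$\mathrm{CVaR}_\beta(X)=\min_{\zeta\in[0,1]}\Big\{\zeta+\tfrac1\beta\,\mathbb E[X-\zeta]_+\Big\}.$$

Then $\mathrm{VRisk}(R)=\mathrm{CVaR}_\beta(\ell(R,v))$ and $\mathrm{OPT}=\min_R\mathrm{VRisk}(R)$. CVaR is monotone and subadditive, and it satisfies

$$\mathbb EX\le \mathrm{CVaR}_\beta(X)\le \frac{\mathbb EX}{\beta},\qquad \mathrm{CVaR}_\beta(X)\ge\frac{\mathbb E[X\mathbf 1_A]}{\beta}\ \text{ whenever }\Pr(A)\le\beta. \tag{1}$$

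### 3.2 Learning from Sessions

A *learner of depth $r$* runs $N\ge1$ sessions. In each session a fresh intent $v$ is drawn from the query. The learner chooses at most $r$ documents, one at a time, and sees their grades. It may randomize and may use everything it has seen so far. It sees no intent label. At the end it outputs a ranking $\hat R$.

The learner is **$(\alpha,\varepsilon)$-accurate** if, for every query,

$$\mathbb E\,\mathrm{VRisk}(\hat R)\le\alpha\cdot\mathrm{OPT}+\varepsilon .$$

Let $\alpha^*(r)$ be the infimum of all $\alpha\ge 1$ such that an $(\alpha,\varepsilon)$-accurate learner of depth $r$ exists for every $\varepsilon>0$.

Throughout, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1)$. In the theorems, $C$ is a sufficiently large constant that depends only on $\beta$ and $\delta$.

### 3.3 Pointwise Judgments Are Not Enough

The Naive ranking sorts documents by mean grade.

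**Proposition 1 (Naive Guarantee).** *For all weights and all $r\ge1$, we have $\alpha^*(r)\le1/\beta$.*

*Proof.* Sessions of depth one estimate every mean grade to within $\beta\varepsilon/4$, with failure probability at most $\varepsilon/2$. Sorting by the estimates minimizes the mean loss to within $\beta\varepsilon/2$. Now apply (1). ∎

Table 2 shows what mean grades miss. Exchange the columns $d_1$ and $d_2$. Every document keeps its grade distribution, and even the joint distribution of the grades of $d_1$ and $d_2$ is unchanged. Yet the best document is now $d_2$.

**Table 2.** A toy query with $k=1$ and $\beta=1/4$.

| Intent probability | $d_1$ | $d_2$ | $d_3$ | $d_4$ |
|---|---|---|---|---|
| 1/4 | 1/2 | 0 | 1 | 0 |
| 1/4 | 1/2 | 0 | 0 | 1 |
| 1/2 | 0 | 1/2 | 0 | 0 |
| Mean grade | 1/4 | 1/4 | 1/4 | 1/4 |
| VRisk | **1/2** | 1 | 1 | 1 |

## 4 The Price of Unknown Intents

**Theorem 1 (Three Regimes).** *Let $\beta\in(0,1/4]$ and $n\ge Ck$. For average relevance:*

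1. *if $1\le r\le\sqrt k/C$, then $1/\beta-\delta\le\alpha^*(r)\le1/\beta$;*
2. *if $C\sqrt k\le r\le\sqrt n/C$, then $2-\delta\le\alpha^*(r)\le2+\delta$;*
3. *if $r\ge C\sqrt n$, then $1\le\alpha^*(r)\le1+\delta$.*

*Part 2 holds for all position weights.*

The upper bounds are Proposition 1 and Theorems 3 and 4. The lower bounds follow from the next theorem, which also counts sessions.

**Theorem 2 (Limits of Every Learner).** *Let $n\ge Ck$ and $\varepsilon\le w_k/C$.*

*(a) For average relevance and $\beta\in(0,1)$, every $(1/\beta-\delta,\varepsilon)$-accurate learner has*
$$r>\sqrt k/C\quad\text{and}\quad N\ge e^{k/(Cr)}/C .$$
*This holds even for binary grades.*

*(b) For all position weights and $\beta\in(0,1/4]$, every $(2-\delta,\varepsilon)$-accurate learner has*
$$r>\sqrt n/C\quad\text{and}\quad N\ge e^{n/(Cr)}/C .$$
*This holds even for grades in $\{0,\frac12,1\}$. Proof in Appendix A.1.*

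The two barriers have different causes. In (a), the learner cannot tell whether the irrelevant results are spread over all users or concentrated on a few. In (b), it cannot tell which users had a better document elsewhere in the corpus. In both cases, a small group of additional users masks the difference from every shallow session.

## 5 Learning a Robust Ranking: VDuel

The loss of a ranking depends on all $n$ grades. We replace it by a quantity that depends only on two rankings.

**Proposition 2 (Swap Gain).** *For any rankings $R,R'$ there are at most $k$ document pairs $(d,d')$ and coefficients $a_{d,d'}\ge0$, independent of $v$, such that*
$$Y_{R,R'}(v)=\sum_{(d,d')}a_{d,d'}\,[v(d')-v(d)]_+$$
*satisfies, for every $v$,*
$$\ell(R,v)-\ell(R',v)\le Y_{R,R'}(v)\le\ell(R,v). \tag{2}$$
*All documents in these pairs belong to $R$ or $R'$. Proof in Appendix A.2.*

For average relevance, match $R\setminus R'$ to $R'\setminus R$ arbitrarily. The swap gain is what a user gains by accepting only the swaps that help them. VDuel picks the ranking against which no challenger offers a large gain in the tail.

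> **Algorithm 1: VDuel**
> **Require:** length $k$, risk level $\beta$, depth $r$
> 1. For each pair of rankings $R,R'$, compute an estimate $\hat\Gamma(R,R')$ of $\mathrm{CVaR}_\beta(Y_{R,R'})$.
> 2. **Return** a ranking $R$ that minimizes $\max_{R'}\hat\Gamma(R,R')$.

### 5.1 Guarantee of VDuel

With $r=2k$, a session reveals $Y_{R,R'}$ directly. To reach depth $O(\sqrt k)$, we simulate access to grades that the session does not read.

A *max probe of size $s$* lists $s$ real functions of $v$, each depending on at most two grades, and asks for the largest value. An *$\eta$-faulty oracle* always returns one of the listed values. Conditionally on the past, it returns the largest with probability at least $1-\eta$.

**Lemma 1 (Simulating a Maximum).** *Fix $J\ge1$ and $\eta\in(0,1)$. There is a constant $C'$ with the following property. Consider a randomized procedure that makes at most $J$ adaptive max probes of size at most $s$ and outputs a number in $[-1,1]$. If $r\ge C'\sqrt s$, then one session of depth $r$ can produce a number $Z$ with $|Z|\le e^{C'(1+s/r)}$ such that, for every $v$, $\mathbb E[Z\mid v]$ equals the expected output of the procedure on $v$ under some $\eta$-faulty oracle. Proof in Appendix A.3.*

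A single session will usually miss the maximum. The lemma gives sessions signed weights so that their *average* behaves as if each had found it. Averages are all that the CVaR formula needs.

**Theorem 3 (Factor-Two Guarantee).** *For all position weights, $\beta\in(0,1]$ and $r\ge C\sqrt k$, VDuel can be implemented as a $(2+\delta,\varepsilon)$-accurate learner with*
$$N\le C\,n^{3k}\varepsilon^{-4}e^{Ck/r}.$$
*Proof in Appendix A.4.*

### 5.2 Guarantee for Deep Sessions

At depth of order $\sqrt n$ we can estimate VRisk itself. A user's top $k$ grades could be found with $k$ max probes. We show that a constant number of probes suffices to estimate what we need, so the threshold does not depend on $k$.

**Theorem 4 (Near-Optimal Guarantee).** *For average relevance, $\beta\in(0,1]$ and $r\ge C\sqrt n$, there is a $(1+\delta,\varepsilon)$-accurate learner with*
$$N\le C\,n^{3k}\varepsilon^{-4}e^{Cn/r}.$$
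*Proof in Appendix A.5.*

## 6 Discussion and Q&As

**Q: Can a log of polynomial size beat the factor 2?**

**A:** Only if users judge nearly the whole candidate set. Take average relevance, and fix $k$, $\beta\le1/4$, $\delta$ and $\varepsilon\le1/(Ck)$. By Theorems 2(b) and 4, a $(2-\delta,\varepsilon)$-accurate learner with $n^{O(1)}$ sessions exists if and only if $r=\Omega(n/\log n)$. By Theorem 3, the factor $2+\delta$ needs only constant depth and polynomially many sessions.

**Q: Must VDuel enumerate all rankings?**

**A:** Not if the goal is to choose among given systems. The proof applies to any pool of rankings, with OPT replaced by the smallest VRisk in the pool. The number of sessions is then polynomial in the pool size and independent of $n$. At depth $2k$, no signed weights are needed and the factor is $2$.

**Q: Does the second barrier come from the oracle target?**

**A:** Yes. Takehi et al. [1] also allow the target to be the value of a baseline ranking. The loss then depends on at most $2k$ grades and can be observed at depth $2k$. The two targets thus require very different data.

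## 7 Limitations

Our upper bounds assume exact grades and let the learner choose the documents. They do not cover noisy clicks or passively collected logs. The constants are large, and the learners take time exponential in $k$.

The lower bounds are worst-case statements that use many intents. With only $m$ intents, marginals on $O(\log m)$ documents determine the query [18], so the barriers do not apply when $m$ is small.

We do not determine the ratio inside the two transition windows, or the value of the middle regime for $\beta>1/4$. ERR and per-intent normalized nDCG are not of the form we study.

## 8 Conclusion

We asked what risk minimization can achieve when nobody supplies the intents. For average relevance, the oracle target and $\beta\le1/4$, the answer is a ratio of $1/\beta$, $2$ or $1$, with transitions at depths of order $\sqrt k$ and $\sqrt n$. Comparing rankings on the same user removes the dependence on $\beta$. Removing the last factor of $2$ requires information about the rest of the corpus. Noisy feedback and computationally efficient learners are the natural next problems.

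## Appendix A: Proofs

### A.1 Proof of Theorem 2: Limits of Every Learner

We use two standard facts.

- *Markov's polynomial inequality.* A polynomial $P$ of degree at most $t$ satisfies $\|P'\|_{[0,T]}\le(2t^2/T)\|P\|_{[0,T]}$, where the norms are suprema.
- *Duality.* Suppose a linear functional on the polynomials of degree at most $t$ is bounded by $a\|P\|_K$, where $K$ is a compact interval. Then it is integration against a finitely supported signed measure on $K$ of total variation at most $a$. This follows from the Hahn–Banach and Carathéodory theorems.

We write $\langle x\rangle$ for the point mass at $x$, and $\sigma^\pm$ for the positive and negative parts of a signed measure $\sigma$.

A distribution $\nu$ of *rate vectors* generates bits as follows. Draw $x\sim\nu$, and set each bit $i$ to one independently with probability $x_i$.

**Lemma 2.** *Let $1\le t\le r$ and $\rho=t/(11r)$. Suppose $\nu,\nu'$ are supported on vectors with entries in $[0,\rho]$ and agree on all polynomials of degree at most $t$. Then a session that adaptively reads $r$ bits has transcripts at total variation distance at most $\tau$ under $\nu$ and $\nu'$. Here $\tau=2^{-t}$ if $t<r$, and $\tau=0$ if $t=r$.*

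*Proof.* Fix the learner's coins and an event of the transcript. Its indicator is a decision tree of depth $r$, and hence a multilinear polynomial $F$ of degree at most $r$. At rates $x$, the event has probability $F(x)$.

Write $F=F_0+x_i(F_1-F_0)$ at the root. By induction on the depth, the coefficients of degree $j$ have absolute sum at most $\binom rj2^j$. Terms of degree at most $t$ have equal expectations, so the two probabilities differ by at most
$$\sum_{t<j\le r}\binom rj(2\rho)^j\le\sum_{t<j\le r}(2e/11)^j\le\tau. \qquad ∎$$

By coupling session after session, the outputs of a learner with $N$ sessions are then at distance at most $N\tau$.

**Common setup.** Choose $\kappa\le1/4$ sufficiently small in terms of $\beta,\delta$, and then $c_0$ sufficiently small in terms of $\kappa,\beta$. Let $M=\lceil1/\kappa\rceil$. Put $L=k$ in part (a) and $L=n$ in part (b), and let
$$t=\min\{r,\lfloor c_0L/r\rfloor\},\qquad\rho=t/(11r).$$
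If $t=0$, then $r>c_0L$ and both conclusions are trivial for large $C$.

For $t\ge1$, we show that an accurate learner must have $N\tau>\kappa$. This forces $t<r$, which means $r^2>c_0L$. It also gives $N>\kappa2^{\lfloor c_0L/r\rfloor}$. These are the claimed bounds. So assume for contradiction that $N\tau\le\kappa$. We may also assume $\varepsilon\le\kappa w_k$.

#### Part (a)

**Step 1 (core populations).** Partition $\mathcal D$ into blocks $B_1,\dots,B_M$, each of size at least $k$. A bit equal to one now denotes a *miss*, that is, grade $0$. All other grades are $1$. Let $\lambda=\kappa^{-2}$ and $p=\lambda/(\beta k)$. Define three rate vectors:

- $x_0$ equals $p$ everywhere;
- $x_j$ equals $\beta p$ on $B_j$ and $p$ elsewhere;
- $x_j'$ equals $\beta p$ on $B_j$ and $0$ elsewhere.

Set
$$\pi_0=\beta\langle x_0\rangle+(1-\beta)\langle0\rangle,\qquad\pi_j=\beta\langle x_j\rangle+(1-\beta)\langle x_j'\rangle .$$
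All of these distributions have mean $\beta x_0$.

Let $T=\rho/p$ and $a=4t^2/T=44\,tr\lambda/(\beta k)$. Since $tr\le c_0k$, we can choose $c_0$ so that $2aM\le\kappa$. In particular $T\ge4$ and $p\le a\le\kappa/2$.

**Step 2 (masking the higher moments).** Fix $x\in[0,p]^{\mathcal D}$. For a polynomial $P$ of degree at most $t$, let $Q(z)=(P(zx)-P(0))/z$, which is a polynomial in $z$. By Markov's inequality,
$$|Q(z)-Q(1)|\le\tfrac a2\|Q\|_{[0,T]}\qquad(0\le z\le1).$$
Since $a\le1$, this gives $\|Q\|_{[0,T]}\le2\|Q\|_{[1,T]}$, and therefore $|Q(1)-Q(0)|\le a\|Q\|_{[1,T]}$.

Duality gives a signed measure $\chi$ on $[1,T]$, of variation at most $a$, with $Q(1)-Q(0)=\int Q\,d\chi$. Define
$$\sigma_x=\int\frac{\langle zx\rangle-\langle0\rangle}{z}\,d\chi(z).$$
This measure is supported on $[0,\rho]^{\mathcal D}$ and satisfies
$$P(x)-P(0)-x\cdot\nabla P(0)=\int P\,d\sigma_x,\qquad\|\sigma_x\|\le2a,\qquad\int\|y\|_\infty\,d|\sigma_x|(y)\le ap .$$

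Let $\sigma_j=\beta\sigma_{x_j}+(1-\beta)\sigma_{x_j'}-\beta\sigma_{x_0}$. The constant and linear terms cancel because $\pi_j$ and $\pi_0$ have equal means. Hence $\pi_j-\pi_0$ and $\sigma_j$ agree on all polynomials of degree at most $t$. Taking $P=1$ shows that $\sigma_j^+$ and $\sigma_j^-$ have equal mass, which is at most $2a$.

Put $m_0=\sum_i\|\sigma_i^+\|\le\kappa$ and
$$\nu_0=\frac{\pi_0+\sum_i\sigma_i^+}{1+m_0},\qquad\nu_j=\frac{\pi_j+\sigma_j^-+\sum_{i\ne j}\sigma_i^+}{1+m_0}.$$
These are probability distributions, and Lemma 2 applies to each pair $\nu_0,\nu_j$. The terms added to $\pi_j$ contribute at most $2aMp\le\kappa p$ to $\int\|y\|_\infty\,d\nu_j$.

**Step 3 (the optimum under $\nu_j$).** Take $R\subseteq B_j$. Its loss is at most its number of misses divided by $k$. Under $\pi_j$, that number is binomial with mean $\lambda$ and standard deviation at most $\sqrt\lambda=\kappa\lambda$. Using $\zeta=\lambda/k$,
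$$\mathrm{OPT}\le\frac\lambda k+\frac1\beta\Big(\frac{\kappa\lambda}k+\kappa p\Big)\le\frac\lambda k\Big(1+\frac{2\kappa}{\beta^2}\Big).$$

**Step 4 (other rankings under $\nu_j$).** Let $\phi_j(R)=|R\cap B_j|/k$. Let $A$ be the event that the intent comes from the component $\beta\langle x_j\rangle$, so that $\Pr(A)=\beta/(1+m_0)$. Given $A$, the expected fraction of misses in $R$ is at least $(1-\phi_j(R))p$.

Let $X$ count the misses among $2k$ fixed documents. The oracle value falls short of $1$ by at most $[X-k]_+/k\le X^2/(4k^2)$. Given $A$, this has expectation at most
$$p/(2k)+p^2\le2p^2\le\kappa p .$$
By (1),
$$\mathrm{VRisk}(R)\ge\frac{\mathbb E[\ell(R,v)\mid A]}{1+m_0}\ge(1-\phi_j(R)-2\kappa)\,p .$$

**Step 5.** Under $\nu_0$, some $j$ has $\mathbb E\,\phi_j(\hat R)\le1/M\le\kappa$. Under $\nu_j$, this expectation is at most $\kappa+N\tau\le2\kappa$. Hence
$$\mathbb E\,\mathrm{VRisk}(\hat R)\ge(1-4\kappa)\frac{\lambda}{\beta k}.$$
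For small $\kappa$, Step 3 shows that this exceeds $(1/\beta-\delta)\mathrm{OPT}+\kappa/k$, a contradiction. ∎

#### Part (b)

**Step 1 (hiding a relevant document).** Split $\mathcal D$ into $k-1$ *fillers*, $M$ *contenders*, and $n'\ge n/2$ *tail documents*. Let $p=\ln(1/\kappa)/n'$. Since $tr\le c_0n$, we can choose $c_0$ so that $2t^2p/\rho\le\kappa$. In particular $p\le\rho$ and $p\le\kappa$.

Markov's inequality gives $|P(p)-P(0)|\le\kappa\|P\|_{[0,\rho]}$ for every $P$ of degree at most $t$. By duality, $P(p)-P(0)=\int P\,d\sigma$ for a signed measure $\sigma$ on $[0,\rho]$ whose two parts have equal mass $a\le\kappa$. The distributions
$$\nu_1=\frac{\langle p\rangle+\sigma^-}{1+a},\qquad\nu_0=\frac{\langle0\rangle+\sigma^+}{1+a}$$
therefore have equal moments up to order $t$.

**Step 2 (the queries).** For each contender $j$, define query $j$ as follows.

- Fillers have grade $1$.
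- Contenders have independent uniform grades in $\{0,\frac12\}$.
- A rate $x$ is drawn from $\nu_1$ if $v(j)=\frac12$, and from $\nu_0$ otherwise.
- Each tail document independently has grade $1$ with probability $x$, and grade $0$ otherwise.

The *null query* is the same, except that it always uses $\nu_0$. Conditioning on the contenders' grades and applying Lemma 2 shows that a session on query $j$ is within distance $\tau$ of a null session.

**Step 3 (the optimum for query $j$).** Rank the fillers first and $j$ last. The loss is at most $w_k$. It is at most $w_k/2$ unless $v(j)=0$ and $x\ne0$, which has probability at most $\kappa$. Thus
$$\mathrm{OPT}\le\frac{w_k}2\Big(1+\frac\kappa\beta\Big).$$

**Step 4 (other rankings).** Call a ranking *$j$-good* if it consists of the fillers and $j$, in any order. Every other ranking $R$ contains a non-filler $d\ne j$.

Consider the event that $v(j)=\frac12$, that $x=p$, that some tail document has grade $1$, and that $v(d)=0$. Note that $(1-p)^{n'}\le\kappa$. The event has probability at least $\frac14(1-\kappa)^2$ if $d$ is a contender, and at least $\frac12(1-\kappa)(1-2\kappa)$ if $d$ is a tail document. Both bounds are at least $(1-2\kappa)/4$.

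On this event, $k$ documents have grade $1$ while $R$ contains a document of grade $0$. So $\ell(R,v)\ge w_k$. Since $\beta\le1/4$, (1) applied to a sub-event of probability $(1-2\kappa)\beta$ gives
$$\mathrm{VRisk}(R)\ge(1-2\kappa)w_k .$$

**Step 5.** A ranking is $j$-good for at most one $j$. So for some $j$, the output on the null query is $j$-good with probability at most $\kappa$. On query $j$, this probability is at most $2\kappa$. Hence
$$\mathbb E\,\mathrm{VRisk}(\hat R)\ge(1-2\kappa)^2w_k .$$
For small $\kappa$, Step 3 shows that this exceeds $(2-\delta)\mathrm{OPT}+\kappa w_k$, a contradiction. ∎

### A.2 Proof of Proposition 2: Swap Gain

Let $P_j$ and $P_j'$ be the sets of the first $j$ documents of $R$ and $R'$. We construct perfect matchings $M_j$ from $P_j\setminus P_j'$ to $P_j'\setminus P_j$, starting with $M_0=\varnothing$.

At step $j$, keep every pair of $M_{j-1}$ whose endpoints remain in the two differences. Adding $R_j$ leaves at most one document unmatched on the left. This is $R_j$ itself or, if $R_j$ was on the right, its former partner. Symmetrically, adding $R_j'$ leaves at most one document unmatched on the right. The two sides have equal size, so at most one new pair completes $M_j$. At most $k$ distinct pairs are used in total.

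Let $\Delta_j=w_j-w_{j+1}\ge0$, with $w_{k+1}=0$, and define
$$Y_{R,R'}(v)=\sum_{j=1}^k\Delta_j\sum_{(d,d')\in M_j}[v(d')-v(d)]_+ .$$
Write $v(P)=\sum_{d\in P}v(d)$, so that $V(R\mid v)=\sum_j\Delta_jv(P_j)$. Removing the positive-part signs turns $Y_{R,R'}$ into $V(R'\mid v)-V(R\mid v)$. This proves the left inequality in (2).

Let $\mathrm{top}_j(v)$ be the sum of the $j$ largest grades. Applying only the profitable swaps of $M_j$ to $P_j$ gives another set of size $j$. The inner sum is therefore at most $\mathrm{top}_j(v)-v(P_j)$. Since $\ell(R,v)=\sum_j\Delta_j(\mathrm{top}_j(v)-v(P_j))$, the right inequality follows. ∎

### A.3 Proof of Lemma 1: Simulating a Maximum

Pad each probe to size $s$ by repeating a function. Split the list into $B\le s$ nonempty blocks of size at most $2s/B$, where $B$ is chosen in Step 3. Let $m_1,\dots,m_B$ be the block maxima, and let $t=\lceil\sqrt{7B/\eta}\,\rceil$.

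**Step 1 (a polynomial density concentrated near zero).** Let $T_t$ be the Chebyshev polynomial of degree $t$, and set
$$g(y)=\frac{1-T_t(1-2y)}y,\qquad h(y)=\frac{g(y)^2}{\int_0^1g^2}.$$
Then $h(y)=\sum_{j=0}^{2t-2}h_jy^j$ is a probability density on $[0,1]$.

With $y=\sin^2\theta$ and $\theta\in[0,\pi/2]$, we have $g(y)=2\sin^2(t\theta)/\sin^2\theta$. Thus $0\le g(y)\le2/y$. If $y\le t^{-2}$, then $t\theta\le\pi/2$, so $g(y)\ge8t^2/\pi^2$. It follows that $\int_0^1g^2\ge0.65\,t^2$ and
$$\int_{1/B}^1h\le\frac{4B}{0.65\,t^2}\le\eta .$$
The coefficients of $T_t(1-2y)$ alternate in sign and have absolute sum $T_t(3)\le6^t$. Hence $\sum_j|h_j|\le2\cdot36^t$.

**Step 2 (one probe).** Draw independent pairs $(I_j,U_j)$ for $j=0,\dots,2t-2$, with $I_j$ a uniform block and $U_j$ uniform on $[0,1]$. Read all grades used by these blocks. For $j\ge1$, let $\xi_j$ indicate that $(m_{I_j},U_j)$ lexicographically exceeds $(m_{I_0},U_0)$. Return the answer $m_{I_0}$, together with the weight
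$$\omega=\sum_{j=0}^{2t-2}h_j\,\xi_1\cdots\xi_j .$$

Fix $v$ and let $y=\Pr(\xi_1=1\mid I_0,U_0)$. Ties have probability zero, so $y$ is uniform on $[0,1]$. By independence, $\mathbb E[\omega\mid I_0,U_0]=h(y)$. For every function $\Psi$, therefore,
$$\mathbb E[\omega\,\Psi(m_{I_0})]=\mathbb E[h(y)\,\Psi(m_{I_0})].$$
The right side is the expectation of $\Psi$ under a probability distribution on the block maxima. If $m_{I_0}$ is not the overall maximum, then $y\ge1/B$. By Step 1, this distribution gives wrong answers total mass at most $\eta$. It thus defines an $\eta$-faulty oracle.

**Step 3 (the whole procedure).** Answer every probe in this way with fresh randomness. Let $Z$ be the final output multiplied by all the weights. Applying Step 2 from the last probe back to the first shows that $\mathbb E[Z\mid v]$ is the expected output under the faulty oracle.

The session reads at most $8Jts/B\le C_1s/\sqrt B$ grades, where $C_1$ depends only on $J$ and $\eta$. Take $B=\lceil(C_1s/r)^2\rceil$. Then at most $r$ grades are read, and $B\le s$ when $r\ge C_1\sqrt s$. Finally $t=O(1+s/r)$, so $|Z|\le(2\cdot36^t)^J=e^{O(1+s/r)}$. ∎

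### A.4 Proof of Theorem 3: Factor-Two Guarantee

**Step 1 (sums from maxima).**

**Lemma 3.** *For every $\gamma>0$ there are $J$ and $\eta$ with the following property. Let $Y=\sum_{i=1}^sy_i(v)$, where each $y_i\ge0$ depends on at most two grades. Then $J$ max probes of size $s$ give an estimate $\hat Y\ge0$ with $\mathbb E|\hat Y-Y|\le\gamma Y$, for every $v$ and every $\eta$-faulty oracle.*

*Proof.* Draw independent standard exponentials $E_{ij}$. For $j=1,\dots,J$, ask for $A_j=\max_iy_i/E_{ij}$. Output $\hat Y=J/\sum_jA_j^{-1}$, or zero if some answer is zero. This is exact when $Y=0$.

Suppose $Y>0$. The true values $A_j^{-1}$ are independent exponentials of rate $Y$. The fault-free estimate $\hat Y_0$ is therefore $Y$ times $J/G$, where $G$ has the Gamma$(J,1)$ distribution. For $J\ge3$,
$$\mathbb E\big(\hat Y_0/Y-1\big)^2=\frac{J+2}{(J-1)(J-2)}.$$
Faults can only lower the estimate. Hence
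$$|\hat Y-Y|\le|\hat Y_0-Y|+Y\cdot\mathbf 1[\text{some fault}],$$
and a fault occurs with probability at most $J\eta$. Choose $J$ large and then $\eta$ small. ∎

**Step 2 (CVaR from sessions).**

**Lemma 4.** *Let $X=X(v)\in[0,1]$ and $\gamma'=2\gamma/\beta\le1$. Suppose that for each $\zeta\in(0,1]$, one session produces $Z_\zeta$ with $|Z_\zeta|\le W$, where $W\ge 1$, and*
$$\big|\mathbb E[Z_\zeta\mid v]-[X-\zeta]_+\big|\le\gamma(X+\zeta)\quad\text{for all }v. \tag{3}$$
*Then $O_\beta\big(W^2\varepsilon^{-3}\log\frac2{\varepsilon p}\big)$ sessions give an estimate that lies within $\gamma'\,\mathrm{CVaR}_\beta(X)+\varepsilon$ of $\mathrm{CVaR}_\beta(X)$ with probability at least $1-p$.*

*Proof.* Let $H(\zeta)=\zeta+\mathbb E[X-\zeta]_+/\beta$. Both $\zeta$ and $\mathbb EX$ are at most $H(\zeta)$. So (3) implies
$$\big|\zeta+\mathbb EZ_\zeta/\beta-H(\zeta)\big|\le\gamma'H(\zeta).$$
Use the grid $\{1/K,2/K,\dots,1\}$ with $K=\lceil4/\varepsilon\rceil$. Since $H(\zeta+x)\le H(\zeta)+x$ for $x\ge0$, the minimum of $H$ on the grid is within $\varepsilon/4$ of $\mathrm{CVaR}_\beta(X)$.

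By Hoeffding's inequality, the stated number of sessions estimates every $\mathbb EZ_\zeta$ on the grid to within $\beta\varepsilon/2$, with probability at least $1-p$. Return the smallest estimate of $\zeta+\mathbb EZ_\zeta/\beta$. ∎

**Step 3 (the estimates).** By Proposition 2, $Y=Y_{R,R'}\in[0,1]$ is a sum of at most $k$ terms of the kind required by Lemma 3. The procedure that outputs $[\min(\hat Y,1)-\zeta]_+$ has expected error at most $\gamma Y$. Lemma 1 turns it into a session satisfying (3), with $r\ge C\sqrt k$ and $W=e^{O(1+k/r)}$.

Apply Lemma 4 to all pairs of rankings, with accuracy $\varepsilon'=\varepsilon/5$ and $p=\varepsilon'/n^{2k}$. The total number of sessions is
$$O\big(n^{2k}W^2\varepsilon^{-3}\log(n^k/\varepsilon)\big)\le C\,n^{3k}\varepsilon^{-4}e^{Ck/r}.$$

**Step 4 (the choice).** Let $R^\star$ be optimal, and suppose all estimates succeed. By the right inequality in (2), $\mathrm{CVaR}_\beta(Y_{R^\star,R'})\le\mathrm{OPT}$ for every $R'$. By the definition of $\hat R$,
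$$(1-\gamma')\,\mathrm{CVaR}_\beta(Y_{\hat R,R^\star})-\varepsilon'\le\hat\Gamma(\hat R,R^\star)\le\max_{R'}\hat\Gamma(R^\star,R')\le(1+\gamma')\,\mathrm{OPT}+\varepsilon'.$$
The left inequality in (2) and subadditivity give
$$\mathrm{VRisk}(\hat R)\le\mathrm{OPT}+\mathrm{CVaR}_\beta(Y_{\hat R,R^\star})\le\Big(1+\frac{1+\gamma'}{1-\gamma'}\Big)\mathrm{OPT}+\frac{2\varepsilon'}{1-\gamma'}.$$
Take $\gamma'=\delta/4$. The right side is then at most $(2+\delta)\mathrm{OPT}+4\varepsilon'$. The estimates fail with probability at most $\varepsilon'$, and VRisk never exceeds $1$. ∎

### A.5 Proof of Theorem 4: Near-Optimal Guarantee

Fix $R$, $v$, $\zeta\in(0,1]$ and a small $\gamma\in(0,1)$, and write $\ell=\ell(R,v)$. We have
$$[\ell-\zeta]_+=\ell-\min(\ell,\zeta).$$
We estimate both terms with a number of max probes that depends only on $\gamma$. Each probe has size at most $n$. The fault rate $\eta$ is small enough for every use of Lemma 3 below.

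**Step 1 (the first term).** Let
$$A_\theta=|\{d\in R:v(d)\le\theta\}|,\qquad B_\theta=|\{d\notin R:v(d)>\theta\}|.$$
Exactly $k-A_\theta+B_\theta$ documents have grade above $\theta$. Integrating over levels gives
$$\ell=\frac1k\int_0^1\big(\min(k,\,k-A_\theta+B_\theta)-(k-A_\theta)\big)\,d\theta=\frac1k\int_0^1\min(A_\theta,B_\theta)\,d\theta .$$
Draw $\theta$ uniformly from $[0,1]$, estimate both counts by Lemma 3, and output $\min(\hat A,\hat B,k)/k$.

If either count is zero, the minimum is estimated exactly. Otherwise,
$$\big|\min(\hat A,\hat B)-\min(A_\theta,B_\theta)\big|\le\min(A_\theta,B_\theta)\Big(\Big|\frac{\hat A}{A_\theta}-1\Big|+\Big|\frac{\hat B}{B_\theta}-1\Big|\Big).$$
Truncation at $k$ does not increase the error. The expected output is therefore within $2\gamma\ell$ of $\ell$.

**Step 2 (sampling a threshold).** Define
$$F(\theta)=\frac1k\sum_{d\in R}[\theta-v(d)]_+,\qquad G(\theta)=\frac1k\sum_{d\notin R}[v(d)-\theta]_+ .$$
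The identity $\mathrm{top}_k(v)=\min_\theta\{k\theta+\sum_d[v(d)-\theta]_+\}$ gives
$$\ell=\min_{\theta\in\mathbb R}\{F(\theta)+G(\theta)\}.$$
Let $\theta^\star$ be a minimizer.

With independent standard exponentials $E_d$, one max probe on the negated values computes
$$\Theta=\min_{d\in R}\{v(d)+k\zeta E_d\}.$$
We have $\Pr(\Theta>\theta)=e^{-F(\theta)/\zeta}$. Since $F$ is continuous, and strictly increasing once it is positive, $F(\Theta)/\zeta$ is a standard exponential.

Suppose $\ell<\zeta$, so that $F(\theta^\star)<\zeta$. With probability at least $\gamma e^{-2}$,
$$F(\theta^\star)<F(\Theta)\le F(\theta^\star)+\gamma\zeta .$$
In that case $\Theta>\theta^\star$. Since $G$ is non-increasing,
$$F(\Theta)+G(\Theta)\le\ell+\gamma\zeta. \tag{4}$$

**Step 3 (the second term).** Choose $I$ with $(1-\gamma e^{-2})^I\le\gamma$, and require $\eta\le\gamma/I$. Sample $I$ thresholds $\Theta_i$. Each $S_i=F(\Theta_i)+G(\Theta_i)$ is a sum of $n$ nonnegative terms, each depending on one grade once $\Theta_i$ is fixed. Estimate it by Lemma 3 with accuracy $\gamma^2/I$, and output $\min(\zeta,\hat S_1,\dots,\hat S_I)$.

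Each of the following fails with probability at most $\gamma$:

- all threshold probes are answered correctly;
- $|\hat S_i-S_i|\le\gamma S_i$ for all $i$;
- if $\ell<\zeta$, some exact threshold satisfies (4).

Every $S_i$ is at least $\ell$. So when all three hold, the output is within $3\gamma\zeta$ of $\min(\ell,\zeta)$. The output always lies in $[0,\zeta]$, so its expectation is within $6\gamma\zeta$ of $\min(\ell,\zeta)$.

**Step 4 (the learner).** The difference of the outputs of Steps 1 and 3 lies in $[-1,1]$. Its expectation is within $6\gamma(\ell+\zeta)$ of $[\ell-\zeta]_+$. Lemma 1 with $s=n$ therefore gives a session satisfying (3) for $X=\ell$, with $6\gamma$ in place of $\gamma$, depth $r\ge C\sqrt n$ and $W=e^{O(1+n/r)}$.

Choose $\gamma$ so that $\gamma'=12\gamma/\beta$ equals $\delta/4$. Apply Lemma 4 to every ranking, with $\varepsilon'=\varepsilon/5$ and $p=\varepsilon'/n^k$, and return the ranking with the smallest estimate. With probability at least $1-\varepsilon'$,
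$$\mathrm{VRisk}(\hat R)\le\frac{1+\gamma'}{1-\gamma'}\,\mathrm{OPT}+\frac{2\varepsilon'}{1-\gamma'}\le(1+\delta)\,\mathrm{OPT}+4\varepsilon'.$$
The failure event adds at most $\varepsilon'$ in expectation. The sessions are counted as in Appendix A.4. ∎
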